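\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Short Proof of Mendelson's Stability Bound for Redundancy-$d$ with FIFO Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Redundancy-$d$ (R($d$)), a job places copies of itself at $d$ randomly selected servers out of $K$, and the first copy to finish cancels the others. For the discrete time FIFO system with Bernoulli arrivals and homogeneous, possibly dependent, service times, Mendelson gave a closed form arrival rate below which the system is stable. The proof rests on a drift analysis of a quadratic Lyapunov function.

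We give a short proof that needs no such analysis and assumes only finite mean service times. By Loynes' construction and Kolmogorov's zero-one law, the set of servers whose workloads diverge is deterministic. If the service times are exchangeable, this set is empty or contains every server, and conservation of work excludes the latter. One further counting step proves the closed form bound under Mendelson's formal homogeneity assumption, which is weaker than exchangeability.
\end{abstract}

\begin{IEEEkeywords}
Redundancy Routing, Job Cancellation, Stability, Monotonicity, Loynes' Construction.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{ending} copies of a job to several servers and keeping whichever finishes first is a common protection against long delays \cite{dean}. The basic model of this practice is Redundancy-$d$ (R($d$)). A job places copies, called \emph{tasks}, at $d$ of $K$ identical FIFO servers, selected uniformly, and the first completion cancels the other tasks. Tasks of one job may be in service simultaneously, so the work a job brings depends on the state it finds. This makes it hard to determine the \emph{stability region}, the set of arrival rates $\lambda$ for which the workload process is positive recurrent.

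Let $B_1,\ldots,B_d$ be the service times of a job's tasks and write $b_k=\E[\wedge_{j=1}^kB_j]$. For Poisson arrivals, the known results include the following (see \cite{survey} for a survey).\\
\noindent (i) With i.i.d.\ exponential tasks, the stability condition is $\lambda b_1<K$ \cite{gardner}.\\
\noindent (ii) With general i.i.d.\ tasks, $\lambda b_d<1$ is sufficient, and it is necessary when $d=K$ \cite{rbb}.\\
\noindent (iii) With identical exponential tasks, the threshold is the throughput of a saturated system \cite{anton}.

Mendelson \cite{mendelson} considered discrete time, Bernoulli arrivals and a general homogeneous joint service time distribution with finite second moments. The main theorem of \cite{mendelson} guarantees stability whenever $\lambda$ is smaller than
\begin{equation}\label{eq:lb}
\lambda_{lb}=\frac{K}{\sum_{m=0}^d\big(\sum_{k=1}^{d-m}b_k+m\,b_d\big)P_m},
\end{equation}
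where
\begin{equation*}
P_m=\binom{d}{m}\binom{K-d}{d-m}\Big/\binom{K}{d}.
\end{equation*}
The proof has two parts. A counting argument shows that a job brings at most $K/\lambda_{lb}$ units of work on average, whatever the state. The harder part shows that this bound on the \emph{total} input keeps \emph{every} queue stable. It expands the drift of a quadratic Lyapunov function, orders the servers' mean inputs, and bounds the resulting weighted sum by an induction over partial sums.

In this paper we replace the harder part by a qualitative argument. The workload recursion is monotone, so running it backwards in time gives every workload a limit, finite or infinite. Whether the limit is infinite is a tail event. If the service times are exchangeable, it follows that either all limits are finite or all are infinite. In the first case the system is stable. In the second, the servers clear $K$ units of work per slot in the long run, which is more than they receive. We obtain the whole of \cite[Theorem III.2]{mendelson} without second moments. The homogeneity assumption displayed in \cite{mendelson} is weaker than exchangeability, and a short final step covers it as well.

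The ingredients have well known sources. The backward construction, together with a zero-one law for its limit, is due to Loynes \cite{loynes}; see also \cite{bb}. The form of the recursion that we use, and the equality of the $d$ largest workloads, come from Raaijmakers, Borst and Boxma \cite{rbb}. The counting behind \eqref{eq:lb} is Mendelson's. We prove what we need of each. Our contribution is to show that the backward construction makes the quadratic drift analysis unnecessary.

The closest later work is that of Stolyar \cite{stolyar}, on a more general continuous time model with exchangeable task sizes of finite mean. Theorem 5.1 there shows that the utilization tends to one as $\lambda$ approaches the stability threshold. Together with conservation of work, this gives a continuous time analogue of Proposition \ref{prop:m} below, so the sufficiency of first moments is not a new phenomenon. That paper uses monotonicity systematically, and its tools also include fluid limits and the ordering of mean inputs. We use none of its results.

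Section \ref{sec:model} sets up the model, and Section \ref{sec:main} contains the statements, a discussion and the proofs. Results of \cite{mendelson} and \cite{stolyar} are numbered as in the arXiv versions.

Throughout, $[n]=\{1,\ldots,n\}$, with $[0]=\emptyset$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $[x]^+=x\vee0$. Vectors are compared coordinatewise.

\section{Redundancy routing model}\label{sec:model}
We work with the model of \cite{mendelson}. Time is slotted and $2\le d\le K$. Each server has an unlimited FIFO buffer and performs one unit of work in every slot in which it has any, including work that has just arrived.

\medskip\noindent\textbf{Arrival.} The indicator $\one_A(t)$ of an arrival in slot $t$ has mean $\lambda$. We take $0<\lambda<1$, since for $\lambda=0$ the system stays empty and is trivially stable.

\medskip\noindent\textbf{Routing.} The tasks of a job arriving in slot $t$ go to a uniformly distributed $d$-element subset $G_d(t)$ of $[K]$.

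\medskip\noindent\textbf{Service time distribution.} If server $i$ is selected, its task has size $B_i(t)\in\mathbb{N}$. Let $\bar B(t)=(B_1(t),\ldots,B_K(t))$. The \emph{inputs} $(\one_A(t),G_d(t),\bar B(t))$, $t\ge1$, are i.i.d., and their three components are independent. We drop $t$ when referring to a generic slot.

\begin{assumption}[Homogeneity]\label{as:hom}
For each $k\in[K]$, the law of $(B_{i_1},\ldots,B_{i_k})$ is the same for all $i_1<\ldots<i_k$. Moreover, $\E[B_1]<\infty$.
\end{assumption}

This assumption is always in force. It implies that the minimum of any $k$ members of $\bar B$ has mean $b_k$, and clearly $b_1\ge\ldots\ge b_d$. We call $\bar B$ \emph{exchangeable} if its law is invariant under all permutations of the coordinates. Exchangeability is assumed only where stated.

\medskip\noindent\textbf{Time scaling.} As in \cite{mendelson}, we assume that
\begin{equation}\label{eq:scale}
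b_d>K.
\end{equation}

\noindent\textbf{Workload.} Let $W_i(t)$ be the time that server $i$ would need, after slot $t$, to become empty if no further jobs arrived. Let $\bar W(t)=(W_1(t),\ldots,W_K(t))$, with $\bar W(0)=\bar0$.

\medskip\noindent\textbf{Markov chain formulation.} A job that finds workloads $\bar s\in\mathbb{Z}_+^K$ is completed after a time
\begin{equation*}
T(\bar s)=\wedge_{j\in G_d}(s_j+B_j).
\end{equation*}
A selected server $i$ reaches its task at time $s_i$ and serves it until $T(\bar s)$, unless the task has already been cancelled. Its workload thus becomes $s_i\vee T(\bar s)$. Hence the work added to server $i$ is
\begin{equation}\label{eq:A}
A_i(\bar s)=\one_{\{i\in G_d\}}[T(\bar s)-s_i]^+,
\end{equation}
and one slot acts on the workloads through the random map
\begin{equation}\label{eq:Phi}
\Phi(\bar s)_i=[s_i+\one_AA_i(\bar s)-1]^+,\qquad i\in[K].
\end{equation}
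This is the recursion of \cite{mendelson}. If $\Phi_t$ denotes the map of slot $t$, then
\begin{equation}\label{eq:forward}
\bar W(t)=\Phi_t\circ\cdots\circ\Phi_1(\bar0).
\end{equation}

\begin{proposition}\label{prop:map}
For every value of the input:\\
(a) $\bar s\le\bar s'$ implies $\Phi(\bar s)\le\Phi(\bar s')$;\\
(b) $|\Phi(\bar s)_i-s_i|\le B_i+1$ for all $\bar s$ and $i$.
\end{proposition}
\begin{proof}
The quantity $s_i+\one_AA_i(\bar s)$ equals $s_i\vee T(\bar s)$ if a job arrives and selects $i$, and equals $s_i$ otherwise. Both are non-decreasing in $\bar s$, which gives (a). Part (b) follows from $0\le A_i(\bar s)\le B_i$.
\end{proof}

Let $\cS$ be the set of states reachable from $\bar0$. It is the same for all $\lambda\in(0,1)$. A long enough run of slots without arrivals brings any state to $\bar0$ and keeps it there, so $\bar W$ is an irreducible aperiodic Markov chain on $\cS$.

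\section{Main results}\label{sec:main}

\subsection{Statements}
Let $f_i(\bar s)=\E[A_i(\bar s)]$ be the mean work that a job adds to server $i$ in state $\bar s$. Let $\cS_0=\{\bar s\in\cS:s_1\le\ldots\le s_K\}$ and
\begin{equation}\label{eq:m}
\lambda_m=\frac{K}{\sup_{\bar s\in\cS_0}\sum_{i=1}^Kf_i(\bar s)}.
\end{equation}
This is the constant $\lambda_m$ of \cite{mendelson}, where ordered states are parametrized by the gaps $s_{i+1}-s_i$.

\begin{proposition}\label{prop:m}
If $\bar B$ is exchangeable and $\lambda<\lambda_m$, then $\bar W$ is positive recurrent.
\end{proposition}

The main result is \cite[Theorem III.2]{mendelson}, with the finite variance hypothesis removed.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:hom} and \eqref{eq:scale},
\begin{equation*}
0<\lambda_{lb}\le\lambda_m<1,
\end{equation*}
and $\bar W$ is positive recurrent for every $\lambda\in[0,\lambda_{lb})$.
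\end{theorem}

\subsection{Intuition and discussion}

\noindent\textbf{Why the total input suffices.} A bound on the total input does not in itself give stability, since some servers might be overloaded while others idle. The zero-one law shows that the overloaded set cannot be chosen by chance. In a symmetric system, a set that is not chosen by chance is $\emptyset$ or $[K]$. For exchangeable service times, we therefore never need to know how a job's work is divided among the servers.

\medskip\noindent\textbf{Comparison with the Lyapunov argument.} The induction in \cite{mendelson} could be shortened by Chebyshev's sum inequality. That would leave in place the quadratic expansion, its second moment remainder, the ordering of the $f_i$ and the choice of a finite exceptional set. None of these appears below.

\medskip\noindent\textbf{Homogeneity and exchangeability.} These notions differ. For $K=2$, the uniform law on $\{(3,4),(4,5),(5,3)\}$ is homogeneous but not exchangeable. In \cite{mendelson} the law of $\bar B$ is described as symmetric, and exchangeability is used when the workloads are sorted without loss of generality in the proof for $\lambda_m$. We have made this hypothesis explicit in Proposition \ref{prop:m}, and we do not claim that proposition without it. Theorem \ref{thm:main} holds under either reading.

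\medskip\noindent\textbf{Standard facts used.} We rely on two textbook results. The first is Kolmogorov's zero-one law: a tail event of an independent sequence has probability $0$ or $1$. The second is that an irreducible aperiodic countable Markov chain which is not positive recurrent has $t$-step transition probabilities tending to $0$ \cite[Secs.~1.5 and 1.8]{norris}.

\medskip
Two propositions prepare the proofs. The first contains the stability argument. For a non-empty $I\subseteq[K]$, let $\cS_I$ consist of the states in $\cS$ in which every server in $I$ has positive workload and has more work than every server outside $I$.

\begin{proposition}[Overloaded set]\label{prop:over}
If $\bar W$ is not positive recurrent, then there is a non-empty $I\subseteq[K]$ such that
\begin{equation}\label{eq:over}
\lambda\sup_{\bar s\in\cS_I}\sum_{i\in I}f_i(\bar s)\ge|I|.
\end{equation}
If $\bar B$ is exchangeable, one can take $I=[K]$.
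\end{proposition}
\begin{proof}
Reverse the order of the maps in \eqref{eq:forward}:
\begin{equation*}
\bar Z(t)=\Phi_1\circ\cdots\circ\Phi_t(\bar0).
\end{equation*}
The maps are i.i.d., so $\bar Z(t)$ has the law of $\bar W(t)$. Since $\Phi_{t+1}(\bar0)\ge\bar0$, Proposition \ref{prop:map}(a) gives $\bar Z(t+1)\ge\bar Z(t)$. Thus $\bar Z(t)$ increases to a limit $\bar Z$, whose coordinates may be infinite.

By Proposition \ref{prop:map}(b), deleting $\Phi_1,\ldots,\Phi_n$ from the composition changes $Z_i(t)$ by at most $\sum_{k=1}^n(B_i(k)+1)$, for every $t>n$. Hence $\{Z_i=\infty\}$ is a tail event of the inputs. By the zero-one law, the set $\{i:Z_i=\infty\}$ almost surely equals a deterministic set $I$.

If $I$ were empty, the integer vectors $\bar Z(t)$ would almost surely equal $\bar Z$ for all large $t$. Then $\Prob(\bar W(t)=\bar s)\to\Prob(\bar Z=\bar s)>0$ for some $\bar s$, and $\bar W$ would be positive recurrent. So $I\ne\emptyset$. If $\bar B$ is exchangeable, relabeling the servers preserves the law of $\bar Z$, and so $I=[K]$.

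Finally, let $L(t)=\sum_{i\in I}W_i(t)$. By \eqref{eq:Phi}, the mean increment of $L$ from a state $\bar s\in\cS_I$ is $\lambda\sum_{i\in I}f_i(\bar s)-|I|$, and from any state it is at most $Kb_1$. By the definition of $I$,
\begin{equation*}
\Prob(\bar W(t)\in\cS_I)=\Prob(\bar Z(t)\in\cS_I)\to1.
\end{equation*}
Therefore
\begin{equation*}
\limsup_{t\to\infty}\E[L(t{+}1)-L(t)]\le\lambda\sup_{\bar s\in\cS_I}\sum_{i\in I}f_i(\bar s)-|I|.
\end{equation*}
The left side cannot be negative, because $0\le\E[L(t)]<\infty$ for all $t$.
\end{proof}

The second proposition is the counting argument of \cite{mendelson}, including the balance property of \cite{rbb}. For a state $\bar s$ and $i\in G_d$, let $r_i$ be the number of $j\in G_d$ with $s_j\le s_i$, and set
\begin{equation*}
g_i(\bar s)=\E[\one_{\{i\in G_d\}}\,b_{r_i}].
\end{equation*}

\begin{proposition}[Average work]\label{prop:work}
For every $\bar s\in\cS$ we have $f_i(\bar s)\le g_i(\bar s)$ for all $i$, and $\sum_{i=1}^Kg_i(\bar s)\le K/\lambda_{lb}$.
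\end{proposition}
\begin{proof}
If $i,j\in G_d$ and $s_j\le s_i$, then $A_i(\bar s)\le B_j$ by \eqref{eq:A}. Given $G_d$, the minimum of these $r_i$ variables $B_j$ has mean $b_{r_i}$. Hence $f_i\le g_i$.

In every state of $\cS$, at least $d$ servers have the maximal workload. Indeed, this holds at $\bar0$ and is preserved by service. An arrival with $T(\bar s)\le\max_js_j$ changes neither the maximum nor the workloads that attain it. Any other arrival puts all $d$ selected servers at the new maximum $T(\bar s)$.

List the servers in non-decreasing order of workload. With probability $P_m$, the set $G_d$ contains exactly $m$ of the last $d$ servers in the list. These $m$ have maximal workload, so $r_i=d$ for each of them. The $k$th of the other $d-m$ selected servers has $r_i\ge k$. On this event,
\begin{equation*}
\sum_{i\in G_d}b_{r_i}\le\sum_{k=1}^{d-m}b_k+m\,b_d.
\end{equation*}
Taking expectations and comparing with \eqref{eq:lb} finishes the proof.
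\end{proof}

\subsection{Proofs of main results}

\noindent\textbf{Proof of Proposition \ref{prop:m}.} By exchangeability, both $\cS$ and $\sum_if_i$ are invariant under permutations of the coordinates. So $\sum_if_i\le K/\lambda_m$ on all of $\cS$. If $\bar W$ is not positive recurrent, \eqref{eq:over} with $I=[K]$ gives $\lambda\ge\lambda_m$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}.} We have $\lambda_{lb}>0$ because $b_1<\infty$, and $\lambda_{lb}\le\lambda_m$ by Proposition \ref{prop:work}. Since $\bar0\in\cS_0$ and $\sum_if_i(\bar0)=d\,b_d$, condition \eqref{eq:scale} gives $\lambda_m\le K/(d\,b_d)<1$. For exchangeable $\bar B$, Proposition \ref{prop:m} now completes the proof.

Under Assumption \ref{as:hom} alone, the set $I$ in \eqref{eq:over} might be a proper subset of $[K]$. To handle it we apply the ordering idea of \cite{mendelson} to the $g_i$, for which it can be read off a formula. Let $n_i$ be the number of $j\ne i$ with $s_j\le s_i$, and let $H$ be a uniform $(d-1)$-element subset of $[K-1]$. Given $i\in G_d$, the rest of $G_d$ is a uniform $(d-1)$-element subset of the other servers, so
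\begin{equation*}
g_i(\bar s)=\frac dK\,\E\big[b_{1+|H\cap[n_i]|}\big].
\end{equation*}
This is non-increasing in $n_i$. For $\bar s\in\cS_I$, the servers in $I$ have the largest $n_i$, and hence the smallest $g_i$. By Proposition \ref{prop:work},
\begin{equation*}
\sum_{i\in I}f_i(\bar s)\le\sum_{i\in I}g_i(\bar s)\le\frac{|I|}{K}\sum_{i=1}^Kg_i(\bar s)\le\frac{|I|}{\lambda_{lb}}.
\end{equation*}
Thus, when $\lambda<\lambda_{lb}$, no non-empty $I$ satisfies \eqref{eq:over}, and $\bar W$ is positive recurrent. \qed

\end{document}
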